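# A Short Proof of Safe Shrinking for Domino-Parity Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be a point of the subtour-elimination polytope of the symmetric traveling salesman problem, and let $u,v,t$ be nodes with $x^*_{uv}=1$ and $x^*_{ut}+x^*_{vt}=1$. Cook, Espinoza, and Goycoolea (2007) proved that if $x^*$ violates a domino-parity inequality, then the point obtained by shrinking $u,v$ violates one by at least as much. We give a short, direct proof of this theorem. Their extremal argument and case analysis are replaced by one substitution on the edges of the triangle $uvt$ and one parity count.

*Key words:* traveling salesman problem; domino-parity inequalities; separation; safe shrinking

## 1. Introduction

The symmetric *traveling salesman problem* (TSP) asks for a cheapest Hamiltonian cycle, or *tour*, in a complete graph $G=(V,E)$ with edge costs. Following Dantzig et al. (1954), exact solvers repeatedly compute a solution $x^*$ of a linear relaxation and look for an inequality that holds for tours but fails at $x^*$. This search, called *separation*, takes place in the *support graph* $G^*$ formed by the edges on which $x^*$ is positive.

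Letchford (2000) generalized the comb inequalities to the *domino-parity* (DP) inequalities. He showed that they can be separated in polynomial time when $x^*$ lies in the subtour-elimination polytope and $G^*$ is planar. His algorithm was tested by Boyd et al. (2001) and applied to very large instances by Cook et al. (2007). The latter authors first reduce $G^*$ by shrinking pairs of nodes that satisfy a triangle condition, and their main theorem says that this loses no DP violation.

Their proof, the only earlier one we know of, takes a most violated inequality in which the edge to be shrunk has the smallest possible coefficient. Three general transformations and a chain of six claims then show that this coefficient is zero. In this note we construct the required inequality directly from any given violated one. The exchanges we use occur in separate cases of their argument. The new observation is that these exchanges all have the same effect modulo cuts, so they can be made simultaneously and the cases need not be distinguished. The proof is self-contained.

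Section 2 defines DP inequalities and fixes notation. Section 3 states and proves the theorem, and identifies the ingredients taken from the original proof.

## 2. DP Inequalities

For disjoint $A,B\subseteq V$, write $E(A:B)$ for the set of edges joining $A$ to $B$. A *cut* is any set $\delta(H)=E(H:V\setminus H)$ with $H\subseteq V$; the empty set counts as a cut. For $P\subseteq E$, put $x(P)=\sum_{e\in P}x_e$. With $n=|V|$, the *subtour-elimination polytope* $\mathrm{SEP}(n)$ consists of the vectors $x\in[0,1]^E$ such that $x(\delta(H))\ge 2$ for all $\varnothing\ne H\subsetneq V$, with equality when $|H|=1$. These equalities are the *degree equations*.

We write $\oplus$ for symmetric difference. For an integer $k\ge0$, the set $kP$ is $P$ if $k$ is odd and $\varnothing$ if $k$ is even. We write $P\equiv Q$ if $P\oplus Q$ is a cut. Because $\delta(H)\oplus\delta(H')=\delta(H\oplus H')$, this is an equivalence relation that respects $\oplus$. We shall use two elementary facts: a cycle meets every cut in an even number of edges, and $x(P\oplus Q)\le x(P)+x(Q)$ whenever $x\ge0$.

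A *domino* is a partition $T=(A,B,C)$ of $V$ into three nonempty *parts*; it is usually recorded as the pair $\{A,B\}$. Its *semicut* is $E(A:B)$, and its *weight* at $x$ is
$$
w(T)=x(E(A:B))+x(\delta(C))-3=\tfrac12\bigl(x(\delta(A))+x(\delta(B))+x(\delta(C))\bigr)-3 .
$$
The weight is thus symmetric in the three parts and nonnegative on $\mathrm{SEP}(n)$.

A *DP inequality* is given by dominoes $T_1,\dots,T_p$, with $p$ odd and with semicuts $S_1,\dots,S_p$, and by a set $F\subseteq E$ such that
$$
F\equiv S_1\oplus\dots\oplus S_p . \tag{1}
$$
The inequality reads
$$
x(F)+\sum_{i=1}^p w(T_i)\ge1 , \tag{2}
$$
and its *violation* at $x$ is the right-hand side minus the left-hand side. Tours satisfy (2), since at a tour the left-hand side is a nonnegative integer with the parity of $p$ (Letchford 2000).

A set $H$ with $F=\delta(H)\oplus S_1\oplus\dots\oplus S_p$ is a *handle*. Any node set and any odd list of dominoes determine $F$ by this formula. Edges of value zero do not affect the violation, so we may regard a DP inequality in a support graph as one in the complete graph on the same nodes, and conversely. As in Cook et al. (2007), dominoes may be repeated. This is only a convenience: deleting two equal dominoes preserves (1) and cannot reduce the violation at a point of $\mathrm{SEP}(n)$.

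Finally, $E(A:B)\oplus E(A:C)=\delta(A)$. Permuting the parts of a domino therefore affects neither (1) nor (2), an observation due to Boyd et al. (2001).

## 3. Safe Shrinking

To *shrink* $u,v$ is to replace these two nodes by one node $y$, give each edge $yz$ the value $x^*_{uz}+x^*_{vz}$, and keep the values of the edges not incident with $u$ or $v$. The resulting weighted graph is denoted by $G^*/\{u,v\}$.

**Theorem 1** (Cook et al. 2007, Theorem 3). *Suppose that $x^*\in\mathrm{SEP}(n)$ and that distinct nodes $u,v,t$ satisfy $x^*_{uv}=1$ and $x^*_{ut}+x^*_{vt}=1$. For every DP inequality violated by $x^*$, some DP inequality in $G^*/\{u,v\}$ is violated by at least as much.*

The triangle condition comes from Padberg and Rinaldi (1990, 1991), who showed that it preserves the existence of a violated TSP inequality. Kobeaga et al. (2021) extended their rules to other cycle problems. These results do not guarantee that a violated DP inequality survives, and we do not use them.

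For the rest of the section, write $x$ for $x^*$ and put
$$
K=\{uv,ut,vt\},\qquad Y=V\setminus\{u,v,t\}.
$$
We may assume that $Y\ne\varnothing$, since the only point of $\mathrm{SEP}(3)$ is a tour.

### 3.1. Triangle Substitution

**Lemma 2.** *Let $x,u,v,t$ be as above. For every $L\subseteq E$ there is a set $L'\subseteq E\setminus\{uv\}$ with*
$$
x(L')\le x(L)\qquad\text{and}\qquad L'\equiv L\oplus|L\cap K|\,K .
$$

*Proof.* Assign to the three edges of $K$ the substitutes
$$
R_{uv}=\{ut,vt\},\qquad R_{ut}=E(\{v\}:Y),\qquad R_{vt}=E(\{u\}:Y),
$$
and let
$$
L'=(L\setminus K)\oplus\bigoplus_{e\in L\cap K}R_e .
$$
None of the sets on the right contains $uv$, so $uv\notin L'$.

Each substitute satisfies $x(R_e)=x_e$. For $e=uv$ this is the hypothesis. The degree equation at $v$ gives $x(R_{ut})=2-x_{uv}-x_{vt}=x_{ut}$, and symmetrically $x(R_{vt})=x_{vt}$. Hence $x(L')\le x(L)$.

For $e=uv,\ ut,\ vt$, the set $\{e\}\oplus R_e\oplus K$ equals $\varnothing,\ \delta(\{v\}),\ \delta(\{u\})$, respectively. Thus $\{e\}\oplus R_e\equiv K$ for every $e\in K$. Summing over $e\in L\cap K$ gives $L\oplus L'\equiv|L\cap K|\,K$. $\square$

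### 3.2. Proof of the Shrinking Theorem

Let $F$ and $T_i=(A_i,B_i,C_i)$, $i=1,\dots,p$, describe the given inequality. Number the dominoes so that $u$ and $v$ lie in different parts of $T_i$ exactly when $i\le k$, where $0\le k\le p$. We shall replace each of $T_1,\dots,T_k$ by the domino
$$
D=(\{u,v\},\{t\},Y).
$$
Its semicut is $\{ut,vt\}$. The degree equations give $x(\delta(Y))=6-2x(K)=2$, so $w(D)=1+2-3=0$.

For $i\le k$, permute the parts of $T_i$ so that $u\in A_i$ and $v\in B_i$. Since $x(\delta(C_i))\ge2$, we have $w(T_i)\ge x(S_i)-1=x(S_i\setminus\{uv\})$. By this bound and (1), the set
$$
L=F\oplus\bigoplus_{i\le k}\bigl(S_i\setminus\{uv\}\bigr)
$$
satisfies
$$
x(L)\le x(F)+\sum_{i\le k}w(T_i)
\qquad\text{and}\qquad
L\equiv k\{uv\}\oplus\bigoplus_{i>k}S_i . \tag{3}
$$

Every cut meets the triangle $K$ in an even number of edges. So does each $S_i$ with $i>k$: as $u$ and $v$ share a part of $T_i$, the set $S_i\cap K$ is $\varnothing$ or $\{ut,vt\}$. It follows from (3) that $|L\cap K|$ has the parity of $k$. Lemma 2 now gives a set $L'$, not containing $uv$, with
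$$
x(L')\le x(L)
\qquad\text{and}\qquad
L'\equiv L\oplus kK\equiv k\{ut,vt\}\oplus\bigoplus_{i>k}S_i . \tag{4}
$$
The congruence in (4) is condition (1) for the edge set $L'$ and the $p$ dominoes $D,\dots,D,T_{k+1},\dots,T_p$. These therefore define a DP inequality. By (3), (4), and $w(D)=0$, its left-hand side at $x$ is
$$
x(L')+\sum_{i>k}w(T_i)\le x(F)+\sum_{i=1}^p w(T_i),
$$
so its violation is at least that of the given inequality.

It remains to shrink. In each domino of the new inequality, $u$ and $v$ share a part. They also lie on the same side of its handle, because $uv$ belongs neither to $L'$ nor to any of its semicuts. Identifying $u$ and $v$ in the handle and in the dominoes therefore yields a DP inequality in $G^*/\{u,v\}$. In it, each edge $yz$ has the common coefficient of $uz$ and $vz$, and all other edges keep their coefficients. The lost edge $uv$ had coefficient zero, so the violation is unchanged. $\square$

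### 3.3. Relation to the Original Proof

The passage from $F$ to $L$ is the special case of *domino reduction* that Cook et al. (2007) use in their Claim 2, and $D$ is the domino introduced in their Claim 3. The three sets $\{e\}\cup R_e$ appear one at a time in their Claims 3, 5, and 6, each with its own assumptions and its own change to the list of dominoes. Working with cuts and semicuts modulo two is also standard; see Applegate et al. (1995) and Letchford (2000).

What is added here is Lemma 2, together with the fact that $|L\cap K|$ and $k$ have the same parity. These remove the extremal choice of an inequality, the cancellation of duplicate dominoes, and the case analysis on $F$ and on the position of $u,v,t$ relative to the handle. They also leave unchanged every domino in which $u$ and $v$ already share a part.
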